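\documentclass[12pt]{article}
\usepackage{amssymb,amsmath}
\usepackage{natbib}
\bibpunct{(}{)}{;}{a}{,}{,}

\newcommand{\tod}{\stackrel{d}{\longrightarrow}}
\newcommand{\pto}{\stackrel{p}{\longrightarrow}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\eop}{\hfill$\square$\medskip}

\newtheorem{theo}{\sc Theorem}
\newtheorem{lemm}{\sc Lemma}
\newtheorem{coro}{\sc Corollary}
\newtheorem{rema}{\sc Remark}

\begin{document}

\begin{center}
{\bf\large Limit Theory for Tolerance-Based Fairness Auditing:\\
A Proof from One Inequality}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\bigskip

\noindent{\bf Abstract }
A tolerance-based fairness audit asks whether a group disparity exceeds an allowed level.
Tang, Xie and Zhu recently found the limiting rejection probabilities of split empirical likelihood tests for this question.
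Their proof quotes a local expansion of empirical likelihood and, for the power results, a separate divergence property.
We give a short, self-contained proof.
One deterministic inequality, obtained from affine weights and the Cauchy--Schwarz inequality, compares the empirical likelihood statistic with a squared studentized mean.
It requires no Lagrange multiplier, convex-hull argument or duality.
The null behavior and the power of both screening tests then follow from a single Gaussian calculation, and the limits for the certification test follow in the same way.
For a fixed distribution, finite variance replaces the moment of order $2+\delta$.

\medskip
\noindent{\it AMS class}: 62G10 (Primary), 62G20 (Secondary)

\noindent{\it Short title:} Tolerance Auditing from One Inequality

\section{Introduction}

An auditor of a prediction rule usually accepts some disparity between groups and wants to know whether the accepted level has been passed.
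For a disparity $\epsilon_G$ and a tolerance $\epsilon_0>0$, \citet{TXZ} pose this as the testing problem
\begin{equation}\label{test}
H_0:0\le\epsilon_G\le\epsilon_0\quad\text{versus}\quad H_1:\epsilon_G>\epsilon_0 .
\end{equation}
They build three tests from empirical likelihood (EL): a constrained test (CEL) for certifying violations, and a split test (SEL) with an adjusted version (ASEL) for screening.
The split tests are their principal contribution, and we take as their main theorem the one giving the limiting rejection probability of SEL throughout $H_0$, their Theorem~5.
Their Corollary~2 and Theorem~6 extend it to alternatives and to ASEL.

The analytic work behind these results is imported.
Theorem~5 rests on a quadratic expansion of EL near the true mean, quoted in the proof of their Theorem~4 by way of \citet{TXZZ}.
The extensions also invoke the divergence of EL at a false mean.
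The usual proof of the expansion \citep{Owen1990} shows that the constraint is feasible, introduces a Lagrange multiplier, bounds it, linearizes its equation, and controls a cubic remainder.
Refinements of this method are given by \citet{HMV} and \citet{PS}.
There are also routes that avoid solving for the multiplier.
\citet{DGN} expand the extreme means over a divergence ball.
For the related statistic $\mathrm{KL}_{\inf}$, \citet{RR} combine an affine reweighting with a Donsker--Varadhan dual bound and estimate a cubic remainder on each side.

Our proof simplifies this in two ways.
First, all facts about EL come from the bound
\[
\frac{t^2}{1+\rho|t|}\le\ell\le\frac{t^2}{(1-\rho|t|)_+},
\]
where $\ell$ is the EL statistic, $t$ the studentized mean and $\rho$ the largest normalized residual.
The bound holds for every nonconstant sample and every candidate mean, so it yields the expansion and the divergence together, and its proof takes a few lines.
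Second, splitting the acceptance region into two pieces gives Theorem~5, Corollary~2 and Theorem~6 of \citet{TXZ} in one argument.
The only probabilistic inputs are the law of large numbers, the univariate central limit theorem and the basic rules of weak convergence.

The ingredients have precedents.
The affine weights in the upper bound are those of Euclidean likelihood \citep{Owen1991}, and \citet{DGN} and \citet{RR} use such weights for the same purpose.
The lower bound adapts a classical proof of Pinsker's inequality by an integral remainder and Cauchy--Schwarz; see \citet{BV} for its weighted form.
Related bounds in terms of variance and range appear in \citet{TM}, and the shape of ours recalls the estimates for self-concordant functions, which \citet{Owen2013} uses to compute EL.
The asymptotic independence of paired sums and differences is the idea of \citet{TXZ}.

Section~\ref{sec-pre} gives the setting and the inequality.
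Section~\ref{sec-main} states the limit theorems, and Section~\ref{sec-con} comments on their scope.
Complete proofs are in Appendix~\ref{app}.

{\bf Notation.}
The standard normal density and distribution function are $\phi$ and $\Phi$, and $z_\alpha=\Phi^{-1}(1-\alpha)$.
The $\chi_1^2$ law has distribution function $F$, tail $\bar F=1-F$, and upper $\alpha$ quantile $\chi^2_{1,\alpha}=z_{\alpha/2}^2$.
We write $x_+=\max(x,0)$.
Statistics may equal $+\infty$, and $\infty\cdot0=0$.

\section{Preliminaries}\label{sec-pre}

Let $M=M(h(X),Y)$ be a performance metric of a fixed rule $h$, let $G$ be a group, and let $\theta_P$ be a known target.
As in \citet{CC}, the true disparity is $\epsilon_G^*=\EE(M\mid G)-\theta_P$.
Put $\sigma^2=\Var(M\mid G)$.
Of the $n$ audit observations, $n_G$ lie in $G$.
We list these first, in an order chosen without using their metric values $M_1,\dots,M_{n_G}$.
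Two conditions are imposed.

\begin{itemize}
\item[(1)] The observations are independent and identically distributed (i.i.d.), and $\PP(G)>0$.
\item[(2)] $0<\sigma^2<\infty$. If the law of $M$ given $G$ varies with $n_G$, then along the sequence $\sigma$ is bounded away from zero and the squares $\{M-\EE(M\mid G)\}^2$ are uniformly integrable under these laws.
\end{itemize}

\begin{rema}
\citet{TXZ} assume that the variance is bounded away from zero and that a centered moment of order $2+\delta$ is bounded.
This implies condition~(2), whose second sentence is needed only for moving laws such as local alternatives.
\end{rema}

We condition on the group memberships, so that $M_1,\dots,M_{n_G}$ are i.i.d., and let $n_G\to\infty$.
For a fixed law, $n_G\to\infty$ almost surely as $n\to\infty$, so bounded convergence gives the same limits unconditionally.

For real numbers $x_1,\dots,x_k$, the EL statistic at a candidate mean $\mu$ is
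\begin{equation}\label{el}
\ell(\mu)=\inf\Big\{-2\sum_{i=1}^k\log(kp_i)\ \Big|\ p_i>0,\ \sum_{i=1}^kp_i=1,\ \sum_{i=1}^kp_ix_i=\mu\Big\},
\end{equation}
with $\inf\emptyset=\infty$.
Admitting zero weights would not change its value.
If the $x_i$ are not all equal, let $\bar x$ be their average and define
\[
D=\Big\{\sum_{i=1}^k(x_i-\bar x)^2\Big\}^{1/2},\qquad
t=\frac{k(\bar x-\mu)}{D},\qquad
\rho=\frac{\max_i|x_i-\bar x|}{D}\le1 .
\]

\begin{lemm}\label{lem-ineq}
For every nonconstant sample and every $\mu\in\mathbb R$,
\[
\ell(\mu)\ge\frac{t^2}{1+\rho|t|},\qquad\text{and}\qquad
\ell(\mu)\le\frac{t^2}{1-\rho|t|}\quad\text{if }\rho|t|<1 .
\]
\end{lemm}

Since $D$ and $\rho$ do not involve $\mu$, true and false candidate means need no separate treatment.

\begin{lemm}\label{lem-lim}
For each $k$, let $x_1,\dots,x_k$ be i.i.d.\ with mean $\mu^*$ and variance $s^2\in(0,\infty)$.
Their law may depend on $k$, provided that the variables $(x_1-\mu^*)^2/s^2$ are uniformly integrable.
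For any sequence $\mu_k$, put $W=\sqrt k(\bar x-\mu_k)/s$.
\begin{itemize}
\item[(a)] If $W=O_p(1)$, then $\ell(\mu_k)=W^2+o_p(1)$.
\item[(b)] If $|W|\pto\infty$, then $\ell(\mu_k)\pto\infty$.
\end{itemize}
\end{lemm}

\section{Limit theory for tolerance-based auditing}\label{sec-main}

Every case of problem~\eqref{test} studied by \citet{TXZ} is described by one drift parameter,
\begin{equation}\label{drift}
\sqrt{n_G}\,(\epsilon_G^*-\epsilon_0)/\sigma\longrightarrow d\in[-\infty,\infty].
\end{equation}
A fixed null point $0\le\epsilon_G^*<\epsilon_0$ has $d=-\infty$, the boundary has $d=0$, and a fixed violation has $d=\infty$.
Their local alternative $\epsilon_G^*=\epsilon_0+\tau n_G^{-1/2}\sigma_G$, with $\sigma_G^2=\PP(G)\sigma^2$, has $d=\tau\sqrt{\PP(G)}$.

\subsection{Violation certification}

Let $L(\epsilon)$ be the supremum of $\prod_{i=1}^np_i$ over probability vectors satisfying $\sum_{i\le n_G}p_i(M_i-\theta_P-\epsilon)=0$, or zero if there are none.
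With $0/0$ read as $1$, the CEL statistic is
\[
T_c=-2\log\frac{\sup_{0\le\epsilon\le\epsilon_0}L(\epsilon)}{\sup_{\epsilon\ge0}L(\epsilon)} .
\]

\begin{theo}\label{theo-cel}
Under conditions (1)--(2) and~\eqref{drift}, $T_c\tod(Z+d)_+^2$ in $[0,\infty]$, where $Z\sim N(0,1)$.
Hence $\PP\{T_c>\chi^2_{1,2\alpha}\}\to\Phi(d-z_\alpha)$ for $0<\alpha<1/2$.
\end{theo}

At $d=0$ the limit law is the mixture $\frac12\chi_0^2+\frac12\chi_1^2$.
Theorem~\ref{theo-cel} thus contains Theorems~1--2 and Corollary~1 of \citet{TXZ}.
It is not used for the screening tests, to which we now turn.

\subsection{Sensitivity screening}

Let $m=\lfloor n_G/2\rfloor$ and form the paired differences and sums
\[
\omega_{1i}=M_i-M_{m+i},\qquad \omega_{2i}=M_i+M_{m+i}-2\theta_P,\qquad 1\le i\le m .
\]
Their means are $0$ and $2\epsilon_G^*$, and both have standard deviation $\sigma_2=\sqrt2\,\sigma$.
Let $\bar\omega_j$ and $\ell_j$ be the average and the statistic~\eqref{el} of $\omega_{j1},\dots,\omega_{jm}$, and set
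\[
T_1=\ell_1(0),\quad T_2=\ell_2(2\epsilon_0),\quad \widetilde T_2=\ell_2(0),\quad T_3=\sqrt m\,(\bar\omega_2-2\epsilon_0).
\]
Fix $\alpha_1,\alpha_2\in(0,1)$ and abbreviate $r=z_{\alpha_1/2}$ and $z=z_{\alpha_2}$.
The SEL and ASEL statistics are
\[
T_s=T_1+T_2\,\ind(T_3>z\sigma_2),\qquad T_a=T_1+\widetilde T_2\,\ind(T_3>z\sigma_2).
\]
The indicator is called the gate.
Each test rejects when its statistic exceeds $\chi^2_{1,\alpha_1}=r^2$.
The following is the main result.

\begin{theo}\label{theo-sel}
Under conditions (1)--(2) and~\eqref{drift},
\begin{align*}
\PP\{T_s>\chi^2_{1,\alpha_1}\}&\longrightarrow\pi(d):=1-(1-\alpha_1)\Phi(z-d)-\kappa(d),\\
\PP\{T_a>\chi^2_{1,\alpha_1}\}&\longrightarrow1-(1-\alpha_1)\Phi(z-d),
\end{align*}
where $\kappa(d)=\int_z^\infty F(r^2-v^2)\phi(v-d)\,dv$ for finite $d$, and $\kappa(\pm\infty)=0$.
\end{theo}

The formulas have a plain geometric meaning.
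In the limit, ASEL accepts when a Gaussian point $(u,v)$ falls in the half-strip $\{|u|\le r,\ v\le z\}$.
SEL also accepts on the circular cap $\{u^2+v^2\le r^2,\ v>z\}$, whose probability is $\kappa(d)$.
Rewriting $\pi(d)$ gives the expressions of \citet{TXZ}.

\begin{coro}\label{coro}
We have $\pi(-\infty)=\alpha_1$, $\pi(\infty)=1$ and, for finite $d$,
\begin{equation}\label{int}
\pi(d)=\alpha_1\Phi(z-d)+\int_z^\infty\bar F(r^2-v^2)\phi(v-d)\,dv .
\end{equation}
If $\alpha_1\ge2\alpha_2$, this equals $1-(1-\alpha_1)\Phi(z-d)$.
If $\alpha_1<2\alpha_2$, it equals
\[
\alpha_1\Phi(z-d)+\int_z^r\bar F(r^2-v^2)\phi(v-d)\,dv+1-\Phi(r-d).
\]
In particular, at the tolerance boundary,
\[
\pi(0)=
\begin{cases}
\alpha_1+(1-\alpha_1)\alpha_2,&\alpha_1\ge2\alpha_2,\\[4pt]
\alpha_1\big(\tfrac32-\alpha_2\big)+\displaystyle\int_z^r\bar F(r^2-v^2)\phi(v)\,dv,&\alpha_1<2\alpha_2 .
\end{cases}
\]
\end{coro}

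The cases $d=-\infty$ and $d=0$ for $T_s$ are their Theorem~5, and the cases $d>0$ give their Corollary~2.
The limit for $T_a$ gives their Theorem~6.
Their Theorem~4 is Lemma~\ref{lem-lim}(a) at the true means of the $\omega_{ji}$.

\section{Conclusion}\label{sec-con}

The single-group limit theory of CEL, SEL and ASEL follows from one inequality for EL and the normal limit of sample means.
The argument also identifies the limiting power gained by ASEL over SEL as the probability of a circular cap, which is empty exactly when $\alpha_1\ge2\alpha_2$.
We have used only a scalar mean constraint, since that is all these tests involve.
The multiple-testing result of \citet[Theorem~3]{TXZ} is a separate matter and is not revisited here.

\appendix

\section{Technical proofs}\label{app}

We use Lindeberg's central limit theorem and the weak law of large numbers in the following textbook form.
If, for each $k$, the variables $\xi_1,\dots,\xi_k$ are i.i.d.\ with mean $0$ and variance $1$, and their squares are uniformly integrable over $k$, then
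\begin{equation}\label{clt}
k^{-1/2}\sum_{i=1}^k\xi_i\tod N(0,1),\qquad k^{-1}\sum_{i=1}^k\xi_i^2\pto1 .
\end{equation}
Uniform integrability is automatic when the law does not depend on $k$.

\subsection{Proofs of the lemmas}

{\bf Proof of Lemma~\ref{lem-ineq}.}
Put $a_i=(x_i-\bar x)/D$, so that $\sum a_i=0$, $\sum a_i^2=1$ and $|a_i|\le\rho$.
Substituting $kp_i=1+u_i$ turns the constraints in~\eqref{el} into
\[
u_i>-1,\qquad\sum u_i=0,\qquad\sum a_iu_i=-t .
\]
Because $\sum u_i=0$, the objective equals $\sum\psi(u_i)$, where
\[
\psi(u)=2\{u-\log(1+u)\}=u^2\int_0^1\frac{2y\,dy}{1+yu}.
\]
The integral shows that $\psi(u)\ge u^2/(1+|u|)$ for $u>-1$, and that $\psi(u)\le u^2/(1-|u|)$ for $|u|<1$.

If $\rho|t|<1$, then $u_i=-ta_i$ is feasible and has $\sum\psi(u_i)\le t^2/(1-\rho|t|)$.
This is the upper bound.

For any feasible $u$, put $S=\sum|a_iu_i|\ge|t|$.
By Cauchy--Schwarz,
\[
S^2\le\Big\{\sum a_i^2(1+|u_i|)\Big\}\Big\{\sum\frac{u_i^2}{1+|u_i|}\Big\}\le(1+\rho S)\sum\psi(u_i).
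\]
Since $S^2/(1+\rho S)$ increases with $S\ge0$, the lower bound follows.
\eop

\noindent{\bf Proof of Lemma~\ref{lem-lim}.}
Let $\xi_i=(x_i-\mu^*)/s$.
By~\eqref{clt}, $D^2/(ks^2)=k^{-1}\sum\xi_i^2-\bar\xi^{\,2}\pto1$.
Thus the sample is nonconstant with probability tending to one, and $t=W\{1+o_p(1)\}$.
For each $\eta>0$,
\[
\PP\Big\{\max_i|\xi_i|>\eta\sqrt k\Big\}\le\eta^{-2}\,\EE\big[\xi_1^2\,\ind(|\xi_1|>\eta\sqrt k)\big]\longrightarrow0,
\]
so $\rho\le2s\max_i|\xi_i|/D\pto0$.
In case (a), $\rho|t|\pto0$, and both bounds in Lemma~\ref{lem-ineq} are $W^2+o_p(1)$.
In case (b), $\ell(\mu_k)\ge t^2/(1+|t|)\pto\infty$.
\eop

Under condition~(2), Lemma~\ref{lem-lim} applies to the sample $M_i-\theta_P$.
It also applies to each sample $\omega_{j1},\dots,\omega_{jm}$: a standardized contrast is $(\xi\pm\xi')/\sqrt2$, where $\xi,\xi'$ are standardized metric values, and its square is at most $\xi^2+\xi'^2$.

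\subsection{Proofs of the theorems and corollary in Section~\ref{sec-main}}

{\bf Proof of Theorem~\ref{theo-cel}.}
Let $\hat\epsilon$ and $\ell$ be the average and the statistic~\eqref{el} of the $n_G$ values $M_i-\theta_P$.
The constraint defining $L$ involves only the relative weights inside $G$.
Maximizing separately over the total weight of $G$ and the weights outside $G$ gives $L(\epsilon)=Ce^{-\ell(\epsilon)/2}$, with $C>0$ free of $\epsilon$.

We have $\ell\ge0=\ell(\hat\epsilon)$.
Mixing feasible weights with uniform weights and using concavity of the logarithm gives $\ell(y\epsilon+(1-y)\hat\epsilon)\le y\,\ell(\epsilon)$ for $0<y\le1$.
So $\ell$ does not decrease as its argument moves away from $\hat\epsilon$.
The two suprema in $T_c$ therefore agree when $\hat\epsilon\le\epsilon_0$, and otherwise they are $L(\epsilon_0)$ and $L(\hat\epsilon)$.
Hence
\[
T_c=\ell(\epsilon_0)\,\ind(W>0),\qquad W=\sqrt{n_G}\,(\hat\epsilon-\epsilon_0)/\sigma .
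\]
By~\eqref{drift} and~\eqref{clt}, $W\tod Z+d$ in $[-\infty,\infty]$.
For finite $d$, Lemma~\ref{lem-lim}(a) gives $T_c=W_+^2+o_p(1)$.
For $d=\infty$, Lemma~\ref{lem-lim}(b) gives $T_c\pto\infty$.
For $d=-\infty$, $\PP(T_c=0)\to1$.
The last assertion follows from $\chi^2_{1,2\alpha}=z_\alpha^2$ and $z_\alpha>0$.
\eop

\noindent{\bf Proof of Theorem~\ref{theo-sel}.}
Let $A_m$ and $B_m$ be the standardized means of $M_1,\dots,M_m$ and of $M_{m+1},\dots,M_{2m}$.
They are independent, and each tends in law to $N(0,1)$ by~\eqref{clt}.
Put
\[
U_m=\frac{\sqrt m\,\bar\omega_1}{\sigma_2}=\frac{A_m-B_m}{\sqrt2},\qquad
V_m=\frac{T_3}{\sigma_2}=\frac{A_m+B_m}{\sqrt2}+\frac{\sqrt{2m}\,(\epsilon_G^*-\epsilon_0)}{\sigma}.
\]
For $T_1$, $T_2$ and $\widetilde T_2$, the variable $W$ of Lemma~\ref{lem-lim} is respectively $U_m$, $V_m$ and $V_m+2\sqrt m\,\epsilon_0/\sigma_2$.
The last shift tends to $\infty$, because $\epsilon_0>0$ and $\sigma$ is bounded under condition~(2).
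For every $d$ we have $U_m\tod N(0,1)$ and $T_1=U_m^2+o_p(1)$.

If $d=-\infty$, the gate $\{V_m>z\}$ is closed with probability tending to one, so both rejection probabilities tend to $\PP(\chi_1^2>r^2)=\alpha_1$.
If $d=\infty$, it is open with probability tending to one and $T_2,\widetilde T_2\pto\infty$, so both tend to $1$.

Let $d$ be finite.
By rotation invariance of the standard normal law in the plane, $(U_m,V_m)\tod(U,V)$, where $U\sim N(0,1)$ and $V\sim N(d,1)$ are independent.
Lemma~\ref{lem-lim} gives $(T_1,T_2,V_m)\tod(U^2,V^2,V)$ and $\widetilde T_2\pto\infty$.
Since $V$, $U^2$ and $U^2+V^2$ have no atoms,
\begin{align*}
\PP\{T_s\le r^2\}
&=\PP\{T_1\le r^2,\ V_m\le z\}+\PP\{T_1+T_2\le r^2,\ V_m>z\}\\
&\to\PP\{U^2\le r^2,\ V\le z\}+\PP\{U^2+V^2\le r^2,\ V>z\}\\
&=(1-\alpha_1)\Phi(z-d)+\kappa(d).
\end{align*}
For $T_a$ the first term is the same, and the second is at most $\PP\{\widetilde T_2\le r^2\}\to0$.
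Taking complements gives both limits.
\eop

\noindent{\bf Proof of Corollary~\ref{coro}.}
The values at $d=\pm\infty$ are immediate, and substituting $F=1-\bar F$ in $\kappa(d)$ gives~\eqref{int}.
Note that $F(r^2-v^2)=0$ for $v\ge r$.
If $\alpha_1\ge2\alpha_2$, then $z\ge r$ and so $\kappa(d)=0$.
Otherwise $z<r$, and the part of the integral in~\eqref{int} over $[r,\infty)$ is $1-\Phi(r-d)$.
For $d=0$, insert $\Phi(z)=1-\alpha_2$ and $1-\Phi(r)=\alpha_1/2$.
\eop

\end{document}
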